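# Random projections of linear programs below the Johnson–Lindenstrauss sparsity barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$ equality constraints of a bounded linear program in $n\ge m$ variables can be replaced by $O(\epsilon^{-2}\log n)$ random aggregations, with normalized error $\epsilon$ in the optimal value. A Johnson–Lindenstrauss projector with at most $m/2$ rows needs $\Omega(1/\epsilon)$ nonzeros per column to reach this accuracy. We show that linear programming is not subject to this barrier, provided the number of rows may grow slightly. For fixed $\Lambda\ge2$ and $0<\eta\le1$, and all $m\le\epsilon^{-\Lambda}$, we construct data-independent projectors with $O(\epsilon^{-2-\eta}\log n)$ rows and $O(\epsilon^{-1+\gamma}\log n)$ nonzeros per column, where $\gamma=\Omega(\eta/\log(\Lambda/\eta))$. Any $\gamma\in(0,1)$ can be reached with $O(\epsilon^{-2-12\Lambda^\gamma}\log n)$ rows. The projectors also preserve feasibility approximately.

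## 1 Introduction

Random projections shrink a Linear Program (LP) by aggregating its constraints. We work with feasible LPs of the form

$$\mathscr P\equiv\min\{c^\top x\mid Ax=b\ \wedge\ x\in X\},\qquad X=\Big\{x\ge0\ \Big|\ \sum_{j\le n}x_j\le\theta\Big\},\tag{1}$$

where $A$ is $m\times n$ and $m\le n$. A $k\times m$ matrix $T$ defines the relaxation

$$T\mathscr P\equiv\min\{c^\top x\mid TAx=Tb\ \wedge\ x\in X\}.\tag{2}$$

We write $v(\cdot)$ for optimal values and $y^*$ for a fixed optimal multiplier vector of $Ax=b$. We let $R=\max_{x\in X}\|Ax-b\|_2$, which is at most $2\theta\max_j\|A_j\|_2$.

The main theorem of Liberti, Poirion and Vu [11, Thm. 3.3], proved in detail in [16], says that $v(T\mathscr P)$ is close to $v(\mathscr P)$ with high probability when $T$ is a Johnson–Lindenstrauss (JL) projector. It was extended to conic programs in [12]. Dey and Xu [4] recently obtained a chaining bound for Gaussian projectors and general convex domains. For Eq. (1), their result gives

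$$v(\mathscr P)-\epsilon R\|y^*\|_2\le v(T\mathscr P)\le v(\mathscr P)\tag{3}$$

with $k=O(\epsilon^{-2}\log n)$.

One drawback, already pointed out in [11], is fill-in. If $T$ has at most $s$ nonzeros per column, then $TA$ has up to $s$ times as many nonzeros as $A$. Gaussian projectors have $s=k$. Inserting the sparse projectors of Kane and Nelson [8] in the usual argument gives $s=O(\epsilon^{-1}\log n)$. No JL projector with $k\le m/2$ can have $s=o(1/\epsilon)$ (Prop. 2.1).

We prove Eq. (3) for sparser projectors. The table gives orders of magnitude for constant failure probability and fixed $\Lambda\ge2$, $\eta\in(0,1]$, $\gamma\in(0,1)$.

| Projector | Assumption | Rows $k$ | Nonzeros per column $s$ |
|---|---|---|---|
| Gaussian [4, 11, 16] | none | $\epsilon^{-2}\log n$ | $\epsilon^{-2}\log n$ |
| Sparse JL [8] | none | $\epsilon^{-2}\log n$ | $\epsilon^{-1}\log n$ |
| Cor. 3.4(a) | $m\le\epsilon^{-\Lambda}$ | $\epsilon^{-2-\eta}\log n$ | $\epsilon^{-1+\Omega(\eta/\log(\Lambda/\eta))}\log n$ |
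| Cor. 3.4(b) | $\epsilon^{-\eta}\ge e^{C(\log\log m)^3}$ | $\epsilon^{-2-\eta}\log n$ | $\epsilon^{-1+\Omega(\eta/\log\log m)}\log n$ |
| Cor. 3.4(c) | $m\le\epsilon^{-\Lambda}$ | $\epsilon^{-2-12\Lambda^\gamma}\log n$ | $\epsilon^{-1+\gamma}\log n$ |

When $n$ is polynomial in $m$, each of the last three lines has $s=o(1/\epsilon)$. The gain is paid for in rows: we do not improve on [8] at exactly $k=O(\epsilon^{-2}\log n)$. In (a) and (b), however, the row exponent is arbitrarily close to the optimal value 2 (Prop. 5.1).

Our idea is as follows. A sparse projector hashes each constraint $s$ times, and one collision causes an error of $1/s$. But $T\mathscr P$ depends only on the row space of $T$, so a dual certificate may use rows other than those in which the collision occurs. We choose correlated hash functions, so that a collision in one of them leaves traces in many others. Inclusion–exclusion over these traces cancels the error.

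Several ingredients come from earlier work.

- The approximate factorizations of the identity in Sect. 3 are those used for point queries by Nelson, Nguyen and Woodruff [14].
- Lemma 3.2 adapts the code-based analysis of [8].
- Indexing columns by polynomials over a finite field goes back to Kautz and Singleton [9] and to DeVore [3].
- Recursing on restrictions of polynomials is reminiscent of proof composition [2].
- Kernels of very sparse matrices are known to give nearly Euclidean subspaces of $\ell_1^m$ when $k$ is proportional to $m$ [5, 6]. Here $k$ may be an arbitrarily small power of $m$.

The recursive cancellation of Sect. 4, and the resulting trade-off, are new as far as we know.

Sect. 2 explains the sparsity barrier. Sect. 3 states the main theorem and reduces it to a combinatorial construction, which is given in Sect. 4. Sect. 5 discusses lower bounds and applicability. Throughout, $C$ denotes universal constants.

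## 2 Sparse random projections

The analyses in [4, 16] rest on the fact that JL maps [7] nearly preserve inner products. Requiring this of the coordinate vectors alone already limits sparsity. Lower bounds of this kind are due to Nelson and Nguyen [13]. The following elementary version is enough for us.

**2.1 Proposition**
*Let $T$ be $k\times m$, and suppose every entry of $T^\top T-I$ is at most $\epsilon$ in absolute value. Then the columns of $T$ have on average at least $(1-k/m)/\epsilon-1$ nonzeros.*

*Proof.* Let $w\in\mathbb R^m$ be a row of $T$ with $\nu$ nonzeros. Since $\|w\|_2^2$ is a component of $Tw$,
$$\|w\|_2^4\le\|Tw\|_2^2\le\|w\|_2^2+\epsilon\|w\|_1^2\le(1+\epsilon\nu)\|w\|_2^2 .$$
So $\|w\|_2^2\le1+\epsilon\nu$. Summing over the rows gives $(1-\epsilon)m\le k+\epsilon\,\mathsf{nnz}(T)$, where $\mathsf{nnz}$ counts nonzero entries. □

In place of the JL lemma we use the Hanson–Wright inequality.

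**2.2 Theorem ([15])**
*Let $\sigma$ be a vector of independent uniform signs, and let $Q$ be a real square matrix with zero diagonal. There is a universal constant $\kappa>0$ such that, for all $\lambda>0$,*
$$\mathsf{Prob}\big(|\sigma^\top Q\sigma|>\lambda\big)\le2\exp\Big(-\kappa\min\Big\{\frac{\lambda^2}{\|Q\|_F^2},\frac{\lambda}{\|Q\|_{\rm op}}\Big\}\Big).$$

## 3 Preserving LP optimality with sparse projectors

Fix $m\le n$ and $\epsilon,p\in(0,1)$, and let $L=\ln(3n/p)$. We call a random matrix $T$ *faithful* if its distribution has the following property. For every feasible LP (1), with probability at least $1-p$, Eq. (3) holds and every feasible point $x$ of $T\mathscr P$ satisfies

$$\|Ax-b\|_\infty\le\epsilon R,\qquad\|Ax-b\|_2\le\sqrt\epsilon\,R.\tag{4}$$

We first show that the role of $T^\top T$ can be played by any matrix which vanishes on $\ker T$.

**3.1 Lemma**
*Let $T$ and $M$ be jointly distributed random matrices, where $M$ is $m\times m$ and $\ker T\subseteq\ker M$. Suppose that, for all unit vectors $a,y\in\mathbb R^m$,*
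$$\mathsf{Prob}\big(|y^\top(M-I)a|>\epsilon\big)\le2e^{-3L}.\tag{5}$$
*Then $T$ is faithful.*

*Proof.* Let $a_0=-b$, and $a_j=\theta A_j-b$ for $1\le j\le n$. These vectors have norm at most $R$, and their convex hull is $\{Ax-b\mid x\in X\}$.

Apply Eq. (5), after scaling, to every $a_j$ and every $y$ in
$$Y=\{y^*,e_1,\dots,e_m,a_0,\dots,a_n\}.$$
There are at most $8n^2$ pairs, and $16n^2e^{-3L}\le p$. So, with probability at least $1-p$, we have $|y^\top(M-I)a_j|\le\epsilon R\|y\|_2$ for all of them.

On this event, let $x$ be feasible in $T\mathscr P$, and put $z=Ax-b$. Then $Mz=0$, and $z$ is a convex combination of the $a_j$. Hence
$$|y^\top z|=|y^\top(M-I)z|\le\epsilon R\|y\|_2\qquad\text{for all }y\in Y.$$
Taking $y=e_i$ gives the first bound in Eq. (4). Taking $y=a_j$ gives $\|z\|_2^2\le\max_j a_j^\top z\le\epsilon R^2$, which is the second.

By LP duality, $c^\top x\ge v(\mathscr P)+y^{*\top}(Ax-b)$ for all $x\in X$. So taking $y=y^*$ gives the lower bound in Eq. (3). The upper bound holds because $T\mathscr P$ is a relaxation. □

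We call a $k_0\times m$ matrix $H$ *$\mu$-isolating* if, for every $i\le m$, its row space contains a vector whose $i$-th component is 1 and whose other components lie in $[-\mu,\mu]$. Equivalently, $UH=I+W$ for some $U$, where $W$ has zero diagonal and entries in $[-\mu,\mu]$. Nothing is assumed about the norm or the sparsity of $U$.

**3.2 Lemma**
*Let $H\in\{0,1\}^{k_0\times m}$ be $\mu$-isolating with at most $s_0$ nonzeros per column, and let $\epsilon\le\mu$. Then there is a faithful $T$ with entries in $\{0,\pm1\}$, having $k$ rows and at most $s$ nonzeros per column, where*
$$k\le C\,(\mu^2k_0)\,\frac{L}{\epsilon^2},\qquad s\le C\,(\mu s_0)\,\frac L\epsilon .$$

*Proof.* Let $L'=\lceil L\rceil$, $B=\lceil C_1\mu/\epsilon\rceil$ and $t=BL'$, where $C_1\ge1$ is a large universal constant.

Choose maps $\pi_1,\dots,\pi_t:\{1,\dots,m\}\to\{1,\dots,B\}$ such that any two distinct indices collide under at most $6L'$ of them. Such maps exist. For uniformly random maps, the number of collisions of a given pair is binomial with mean $L'$. It reaches $6L'$ with probability at most $(e/6)^{6L'}\le(3m)^{-4}$, and there are fewer than $m^2$ pairs.

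Let $D_{r\beta}$ be the diagonal indicator matrix of $\pi_r^{-1}(\beta)$. Let $S_1,\dots,S_t$ be diagonal matrices of independent uniform signs. Define $T$ by stacking the blocks $HD_{r\beta}S_r$ for $r\le t$ and $\beta\le B$. It has $tBk_0$ rows and at most $ts_0$ nonzeros per column, which gives the stated bounds.

The matrix
$$M=\frac1t\sum_{r,\beta}S_rD_{r\beta}U\,(HD_{r\beta}S_r)=I+\frac1t\sum_{r,\beta}S_rD_{r\beta}WD_{r\beta}S_r$$
vanishes on $\ker T$. For unit vectors $a,y$ we have $y^\top(M-I)a=\sigma^\top Q\sigma$, where $\sigma$ lists all $tm$ signs and $Q$ is block diagonal with blocks
$$(Q_r)_{ii'}=t^{-1}\,y_iW_{ii'}a_{i'}\,\mathbf 1[\pi_r(i)=\pi_r(i')].$$
The diagonal of $Q$ is zero. Moreover,
$$\|Q\|_F^2\le\frac{6L'\mu^2}{t^2}\le\frac{6\epsilon^2}{C_1^2L'},\qquad\|Q\|_{\rm op}\le\max_r\|Q_r\|_F\le\frac\mu t\le\frac{\epsilon}{C_1L'} .$$
For $C_1$ large enough, Thm. 2.2 gives Eq. (5), and Lemma 3.1 applies. □

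A single row of ones is 1-isolating, and with this choice Lemma 3.2 recovers the parameters of [8]. To improve on them we need $\mu s_0\ll1$. The matrices of Sect. 4 have this property, and they yield our main result.

**3.3 Theorem**
*Let $1\le\ell<h$ be integers, and let $g$ be a real number such that*
$$2^{8h^2}\le g\le1/\epsilon\qquad\text{and}\qquad m\le g^{2^h}.$$
*There is a random $k\times m$ matrix $T$, independent of $A,b,c,\theta$, with entries in $\{0,\pm1\}$ and at most $s$ nonzeros per column, where*
$$k\le C\,g^{3\cdot2^\ell}\,\frac L{\epsilon^2},\qquad s\le C\,2^{5h^2}g^{-\ell/h}\,\frac L\epsilon,$$
*such that the following holds. For every feasible LP (1), with probability at least $1-p$,*
$$v(\mathscr P)-\epsilon R\|y^*\|_2\le v(T\mathscr P)\le v(\mathscr P),$$
*and all feasible points of $T\mathscr P$ satisfy Eq. (4).*

*Proof.* Let $d=\lfloor g^{1/h}\rfloor$. Then $d\ge2^{8h}$, $d\ge g^{1/h}/2$ and $d^h\le g\le d^{2h}$. Prop. 4.3 below provides a $\mu$-isolating matrix with
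$$\mu=2^{3h^2}d^{-h},\qquad s_0\le2^{h^2}d^{h-\ell},\qquad k_0\le2^{h^2}d^{h-\ell}\,d^{3h2^\ell}.$$
We have $\epsilon\le1/g\le\mu$, and
$$\mu^2k_0\le2^{7h^2}d^{-h}\,g^{3\cdot2^\ell}\le g^{3\cdot2^\ell},\qquad\mu s_0\le2^{4h^2}d^{-\ell}\le2^{5h^2}g^{-\ell/h}.$$
Lemma 3.2 concludes the proof. □

**3.4 Corollary**
*Let $\Lambda\ge2$, $0<\eta\le1$ and $0<\gamma<1$. Faithful projectors exist with the following parameters.*

*(a) If $m\le\epsilon^{-\Lambda}$ and $h=\lceil\log_2(6\Lambda/\eta)\rceil$, then*
$$k\le C\epsilon^{-2-\eta}L,\qquad s\le C_{\Lambda,\eta}\,\epsilon^{-1+\eta/(6h)}L.$$

*(b) If $m\ge16$, $h=\lceil\log_2\log_2m\rceil$ and $\epsilon^{-\eta}\ge2^{60h^3}$, then*
$$k\le C\epsilon^{-2-\eta}L,\qquad s\le C\epsilon^{-1+\eta/(12h)}L.$$

*(c) If $m\le\epsilon^{-\Lambda}$, then*
$$k\le C\epsilon^{-2-12\Lambda^\gamma}L,\qquad s\le C_\Lambda\,\epsilon^{-1+\gamma}L.$$

*Proof.* For (a) and (b), apply Thm. 3.3 with $\ell=1$ and $g=\epsilon^{-\eta/6}$. In both cases $m\le g^{2^h}$. In (b) we have $g\ge2^{10h^3}$, so that $2^{5h^2}\le g^{1/(2h)}$.

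For (c), take $g=1/\epsilon$, $h=\lceil\log_2\Lambda\rceil$ and $\ell=\lceil\gamma h\rceil$. Then $2^\ell\le4\Lambda^\gamma$. If $\ell<h$, apply Thm. 3.3. If $\ell=h$, then $m\le\epsilon^{-4\Lambda^\gamma}$, and $T=I$ satisfies the claim.

It remains to treat the case $g<2^{8h^2}$ in (a) and (c). Here $1/\epsilon$ is bounded in terms of $\Lambda,\eta$ in (a), and of $\Lambda$ in (c). So Lemma 3.2 applied to a row of ones suffices. □

## 4 Sparse isolating matrices

We begin with an example. Choose $d$ horizontal and $d$ vertical lines in the plane over a large finite field. For a polynomial $f$ in two variables, consider
$$d\cdot\#\{\text{chosen lines on which }f\text{ vanishes}\}-\#\{\text{grid points at which }f\text{ vanishes}\}.$$
This equals $d^2$ when $f=0$. A single vanishing line contributes $d-d=0$. Yet the expression is a sum of functions of only $2d$ restrictions of $f$. This suggests that sparsity $2d$ can give accuracy about $d^{-2}$.

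We extend this to $h$ variables. Whenever a restriction takes too many values to be recorded in the rows of $H$, we expand it again on a fresh random grid.

### 4.1 The tree of restrictions

Fix integers $1\le\ell<h$ and $d\ge2^{8h}$. By Bertrand's postulate there is a prime $q$ with $d^{3h}/2\le q\le d^{3h}$. Let $\mathcal M$ be the space of multilinear polynomials in $h$ variables over $\mathbb F_q$, so that $|\mathcal M|=q^{2^h}$.

We build a rooted tree. Each node $u$ assigns values to some variables and leaves $\dim u$ of them free. At the root all variables are free. A node is a *leaf* if $\dim u\le\ell$, and is *internal* otherwise.

An internal node $u$ owns $d$ *slots* for each of its free variables. Each slot in the tree holds an independent uniform element of $\mathbb F_q$. A *pattern* at $u$ is a set $I$ of slots of $u$ with at most one slot per variable. It is *full* if $|I|=\dim u$. Each non-empty pattern $I$ defines a child $uI$, obtained by also assigning the values held in $I$ to the corresponding variables. We set $u\varnothing=u$. The shape of the tree does not depend on the slot values.

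A node is determined by the depth at which each variable is assigned, if any, and by one slot number for each assigned variable. So there are at most $(h+1)^hd^{h-\ell}$ nodes of dimension $\ell$, and at most $N=(h+1)^hd^h$ nodes in all. Since $h(h+1)^h\le2^{2h^2}$ and $d\ge2^{8h}$, we have
$$q\ge(hN)^2.\tag{6}$$

For $f\in\mathcal M$, let $f|u$ be the restriction of $f$ at $u$. Put $Z_f(u)=1$ if $f|u$ is the zero polynomial, and $Z_f(u)=0$ otherwise. For internal $u$, define
$$\Delta_f(u)=\sum_{J\text{ full}}\ \sum_{I\subseteq J}(-1)^{|I|}Z_f(uI).\tag{7}$$
A pattern $I$ lies in exactly $d^{\dim uI}$ full patterns. Separating the term $I=\varnothing$ gives
$$d^{\dim u}Z_f(u)=\Delta_f(u)+\sum_{I\ne\varnothing}(-1)^{|I|+1}d^{\dim uI}Z_f(uI).$$
Define signs by $\mathsf{sg}(\text{root})=1$ and $\mathsf{sg}(uI)=(-1)^{|I|+1}\mathsf{sg}(u)$ for $I\ne\varnothing$. Applying the last identity from the root downwards, we obtain
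$$F(f):=d^{-h}\sum_{u\text{ leaf}}\mathsf{sg}(u)\,d^{\dim u}Z_f(u)\;=\;\mathbf 1[f=0]-d^{-h}\sum_{u\text{ internal}}\mathsf{sg}(u)\,\Delta_f(u).\tag{8}$$

### 4.2 Bounding the error

A pattern $I$ at $u$ *kills* $f$ if $Z_f(uI)=1$. Any pattern containing a killing pattern also kills $f$. A slot of $u$ is *active* for $f$ if it belongs to an inclusion-minimal killing pattern at $u$. If $f|u=0$, the only minimal killing pattern is the empty one, so $u$ has no active slots.

**4.1 Lemma**
*With probability at least $1-1/q$, every $f\in\mathcal M$ has at most $h(2^{h+1}+1)$ active slots in the whole tree.*

*Proof.* Let $r=2^{h+1}+2$. Fix an order of the internal nodes in which ancestors precede descendants.

Suppose $f$ has more than $h(r-1)$ active slots. Scan them node by node in this order. Whenever the current slot lies in none of the patterns selected so far, select it together with a minimal killing pattern containing it. A pattern has at most $h$ slots, so at least $r$ selections are made. We thus obtain triples $(u_i,I_i,\omega_i)$, for $i\le r$, such that:

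1. $I_i$ is a pattern at $u_i$, and $\omega_i\in I_i\setminus(I_1\cup\dots\cup I_{i-1})$;
2. $u_i$ is not a proper ancestor of any of $u_1,\dots,u_{i-1}$;
3. $I_i$ kills $f$, but $I_i\setminus\{\omega_i\}$ does not.

Conditions 1 and 2 do not involve the slot values. A triple is determined by the node $u_iI_i$ and an element of $I_i$. Hence at most $(hN)^r$ sequences satisfy these two conditions.

Fix such a sequence and fix $f$. Let $E_i$ be the event in condition 3. It depends only on the slots in $I_i$ and on slots owned by proper ancestors of $u_i$. By conditions 1 and 2, the events $E_1,\dots,E_{i-1}$ do not depend on the value in $\omega_i$. Neither does the polynomial $\varphi=f|u_i(I_i\setminus\{\omega_i\})$.

Condition on all slots other than $\omega_i$. If $\varphi=0$, then $E_i$ fails. Otherwise write $\varphi=\varphi_0+\xi\varphi_1$, where $\xi$ is the variable of $\omega_i$ and $\varphi_0,\varphi_1$ do not involve $\xi$. At most one value of $\xi$ turns $\varphi$ into the zero polynomial. So $E_i$ has conditional probability at most $1/q$, and by induction $\mathsf{Prob}(E_1\cap\dots\cap E_r)\le q^{-r}$.

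By the union bound and Eq. (6), the failure probability is at most
$$q^{2^h}(hN/q)^r\le q^{2^h-r/2}=1/q.\qquad\square$$

**4.2 Lemma**
*On the event of Lemma 4.1, we have $F(0)=1$, and $|F(f)|\le2^{3h^2}d^{-h}$ for all nonzero $f\in\mathcal M$.*

*Proof.* Let $J$ be a full pattern at an internal node $u$, and suppose $J$ contains an inactive slot $\omega$. Let $I\subseteq J\setminus\{\omega\}$. If $I\cup\{\omega\}$ kills $f$, it contains a minimal killing pattern. That pattern avoids $\omega$, so $I$ kills $f$ too. The converse is clear. Hence the terms of $I$ and $I\cup\{\omega\}$ in Eq. (7) cancel, and $J$ contributes zero.

For $f=0$ no slot is active. So every $\Delta_f(u)$ vanishes, and Eq. (8) gives $F(0)=1$.

Now let $f\ne0$, and let $\alpha_u$ be the number of active slots of $u$. At most $\alpha_u^h$ full patterns at $u$ consist only of active slots. Each contributes at most $2^h$ in absolute value. Therefore
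$$\sum_{u\text{ internal}}|\Delta_f(u)|\le2^h\Big(\sum_u\alpha_u\Big)^h\le\big(2h(2^{h+1}+1)\big)^h\le2^{3h^2},$$
where the last step uses $h\ge2$. The claim follows from Eq. (8). □

**4.3 Proposition**
*Let $1\le\ell<h$ and $d\ge2^{8h}$ be integers, and let $m\le d^{2h2^h}$. There is a $\mu$-isolating matrix $H\in\{0,1\}^{k_0\times m}$ with $s_0$ nonzeros per column, where*
$$\mu=2^{3h^2}d^{-h},\qquad s_0\le2^{h^2}d^{h-\ell},\qquad k_0\le s_0\,d^{3h2^\ell}.$$

*Proof.* Fix slot values as in Lemma 4.1. Since $q\ge d^{2h}$, we can choose distinct $f_1,\dots,f_m\in\mathcal M$.

The rows of $H$ are indexed by pairs $(w,\varphi)$, where $w$ is a node of dimension exactly $\ell$ and $\varphi$ is a multilinear polynomial in its free variables. We set
$$H_{(w,\varphi),\,i}=\mathbf 1\big[f_i|w=\varphi\big].$$
Each column has one nonzero for each $w$, and each $w$ accounts for $q^{2^\ell}$ rows. This gives the bounds on $s_0$ and $k_0$. The real row space of $H$ contains every vector whose $i$-th component is a function of $f_i|w$, for one fixed $w$.

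Consider a leaf $uI$ with parent $u$. Since $\dim u>\ell\ge\dim uI$, there is a non-empty $I'\subseteq I$ such that $w=uI'$ has dimension $\ell$. The restriction of a polynomial at $uI$ is determined by its restriction at $w$. So, for any fixed $i_0$, the vector $\big(Z_{f_i-f_{i_0}}(uI)\big)_{i\le m}$ lies in the row space.

By the definition of $F$, the vector $\big(F(f_i-f_{i_0})\big)_{i\le m}$ lies in the row space as well. By Lemma 4.2, it equals 1 at $i_0$ and is at most $\mu$ in absolute value elsewhere. □

## 5 Limits and applicability

We test projectors on the following LPs, one for each $i\le m$:
$$\mathscr P_i\equiv\min\{x^-_i-x^+_i\mid x^+-x^-=0\ \wedge\ \mathbf 1^\top(x^++x^-)\le1\ \wedge\ x^+,x^-\ge0\}.$$
Here $n=2m$, $R=1$, $v(\mathscr P_i)=0$, and we may take $y^*=-e_i$. The projection error is
$$v(\mathscr P_i)-v(T\mathscr P_i)=\max\{z_i\mid Tz=0\ \wedge\ \|z\|_1\le1\}.\tag{9}$$

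### 5.1 The number of rows

A standard trace argument shows that the row exponent cannot go below 2, even for dense projectors.

**5.1 Proposition**
*For any random $k\times m$ matrix $T$ with $1\le k\le m/2$, there is an $i$ such that the error in Eq. (9) is at least $1/\sqrt{8k}$ with probability at least $1/3$.*

*Proof.* Let $\Pi$ be the orthogonal projector of $\mathbb R^{2k}$ onto the kernel of the first $2k$ columns of $T$. Its trace is at least $k$, so at least a third of its diagonal entries are at least $1/4$. For such an index $i$, the vector $z=\Pi e_i$ satisfies $z_i=\|z\|_2^2=\Pi_{ii}$. Hence $z_i/\|z\|_1\ge\sqrt{\Pi_{ii}/(2k)}\ge1/\sqrt{8k}$. Averaging over $i\le2k$ proves the claim. □

### 5.2 The usual sparse projectors

Prop. 2.1 only limits a method of proof. We now show that the usual sparse sign projectors cannot achieve Cor. 3.4 under any analysis. Up to scaling, the hypotheses below cover the projectors of [1, 10] and the fully random versions of those in [8].

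**5.2 Proposition**
*Let the columns $T_1,\dots,T_m$ of $T$ be independent copies of a random vector $\tau\in\{0,\pm1\}^k$ with $\mathsf E\,\tau\tau^\top=(s/k)I$, where $s\ge1$. If $m>64k^5$, then $v(\mathscr P_1)-v(T\mathscr P_1)\ge1/(12s+1)$ with probability at least $1/2$.*

*Proof.* Let $\rho=k/(s(m-1))$ and $G=\rho\sum_{i\ge2}T_iT_i^\top$. Then $\mathsf E\,G=I$, and each entry of $G$ has variance at most $k/(m-1)$. So the absolute values of the entries of $G-I$ have expected sum at most $k^2\sqrt{k/(m-1)}\le1/8$. Also, $\mathsf E\|T_1\|_1=s$. By Markov's inequality, with probability at least $1/2$ that sum is at most $1/2$ and $\|T_1\|_1\le4s$.

On this event $G$ is invertible, and $\zeta=G^{-1}T_1$ satisfies $\|\zeta\|_1\le8s$. Put $w_1=0$, and $w_i=\rho\,T_i^\top\zeta$ for $i\ge2$. Then $Tw=T_1$. Since the entries of $T$ lie in $\{0,\pm1\}$,
$$\|w\|_1\le\sum_{r\le k}|\zeta_r|\,G_{rr}\le12s.$$
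Now use $z=(e_1-w)/(12s+1)$ in Eq. (9). □

For example, let $m=\lfloor\epsilon^{-16}\rfloor$, $n=2m$ and $p=1/4$, with $\epsilon$ small, and allow $O(\epsilon^{-2-\eta}\log n)$ rows. These projectors then need $s=\Omega(1/\epsilon)$, whereas Cor. 3.4(a) uses polynomially fewer nonzeros.

### 5.3 Using the projector

The matrix $T$ of Thm. 3.3 can be sampled, in sparse form, in expected time polynomial in $m$, $1/\epsilon$ and $L$. Indeed, random slot values and random maps $\pi_r$ are suitable with probability at least $1/2$. The properties we use can be checked on the $m^2$ pairs of columns. Once $T$ is known, $TA$ takes $O(s\,\mathsf{nnz}(A))$ additions and subtractions to form, and has at most $s\,\mathsf{nnz}(A)$ nonzeros. The matrices $U$ and $M$ appear only in the analysis.

Our results are asymptotic. The constants are far too large for instances of practical size, and we make no claim about solver running times. We do not know whether the trade-off in Thm. 3.3 is optimal. In particular, we leave open whether $s=o(1/\epsilon)$ is possible with $k=O(\epsilon^{-2}\log n)$ when $m$ is a large power of $1/\epsilon$.
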